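\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\tr}{\operatorname{trace}}

\title{Steering to a Gaussian law from noisy measurements\\ of a non-Gaussian state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear stochastic system, measured through a noisy sensor, whose output must be given a prescribed Gaussian law at a final time. The system is observable on every initial interval and output controllable on every final one, and its initial state has an arbitrary law with finite second moment. Every covariance strictly above the error covariance of the Kalman filter with diffuse prior can be reached. We determine exactly when one strictly below it can. If the whole state is steered, this is so if and only if the initial law is sub-Gaussian. For a general output, the same condition is required only inside a cone. The proof constructs, in every dimension, a nonlinear estimator whose error is exactly Gaussian and smaller than that of least squares. We deduce that, for strictly feasible targets, the minimum energy of the Gaussian theory is stable under small independent sub-Gaussian perturbations of the initial state. In contrast, an arbitrarily small perturbation with heavy tails in all directions raises the feasibility threshold to the diffuse one.
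\end{abstract}

\section{Introduction}
We study, over a finite interval $[0,T]$, the controlled and partially observed system
\begin{subequations}\label{system}
\begin{align}
dx&=A(t)x\,dt+B(t)u\,dt+B_1(t)\,dw, & x(0)&=\xi+\xi_g,\\
dz&=H(t)x\,dt+dv, & z(0)&=0,\\
y(t)&=Cx(t).
\end{align}
\end{subequations}
Here $x\in\R^n$, $y\in\R^p$, the coefficients are continuous, and $w,v$ are standard Wiener processes. The controller sees only $z$, and its task is to assign the law of $y(T)$. The vector $\xi$ has an arbitrary known law $\rho$ with finite second moment and, for simplicity, zero mean. The vector $\xi_g$ is $\cN(0,\Sigma_0)$ with $\Sigma_0\ge0$, and $\xi,\xi_g,w,v$ are independent. One may always take $\Sigma_0=0$; the splitting is convenient when $\xi$ is regarded as a perturbation.

Let $\Phi$ be the transition matrix of $A$, and let a prime denote transposition. We assume throughout that $(A,H)$ is observable on $[0,t]$ for every $t>0$, and that
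\begin{equation}\label{gramian}
G(t):=\int_t^T\Gamma(r)\Gamma(r)'\,dr>0\quad\text{for } t<T,\qquad \Gamma(r):=C\Phi(T,r)B(r).
\end{equation}
Both conditions hold for a controllable and observable time-invariant system with $C$ of rank $p$.

When the state is measured exactly, steering between distributions is closely tied to Schr\"odinger's bridge problem. It has been studied for Gaussian marginals \cite{CGP1} and for general ones \cite{CGP5,BECH}. Alpago, Chen, Georgiou and Pavon \cite{ACGP} solved the Gaussian problem in which only the non-Markovian output $y$ is constrained at the final time, and they singled out steering from noisy partial observations as the problem to address next. For a Gaussian initial state, Chen, Georgiou and Pavon \cite{CGPout} had found the feasibility condition in the time-invariant case with $C=I$: the law $\cN(0,\Sigma)$ can be reached if $\Sigma$ strictly exceeds the error covariance of the Kalman filter, and only if it exceeds it weakly. Later work on output feedback, such as \cite{PT,QO}, deals with Gaussian initial data or with the first two moments.

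A non-Gaussian initial state raises a different question. Without measurements the control merely adds an independent vector to $y(T)$, and by Cram\'er's theorem \cite{Cramer} this never turns a non-Gaussian law into a Gaussian one. With measurements one can cancel $\xi$ altogether by least squares. This reaches every $\Sigma>\Sigma_\infty$, where $\Sigma_\infty$ is the output error covariance of the Kalman filter with \emph{infinite} prior covariance. Such a controller ignores all that is known about the initial state, however concentrated its law may be. Can this knowledge be used without losing the Gaussian form of the final law?

We show that the answer depends only on the tails of $\rho$. For $p=n$, some $\Sigma<\Sigma_\infty$ can be reached if and only if $\xi$ is \emph{sub-Gaussian}, that is, $\E e^{\alpha|\xi|^2}<\infty$ for some $\alpha>0$. Theorem \ref{thm:main} gives the necessary and sufficient condition for every $p$, and Theorem \ref{thm:size} estimates the gain. Linear feedback cannot achieve a gain unless some linear functional of $\xi$ is Gaussian or constant (Theorem \ref{thm:diffuse}). Theorem \ref{thm:energy} shows that, for a small sub-Gaussian $\xi$ and a strictly feasible target, exact steering costs nearly the same energy as for $\xi=0$. We do not compute the exact threshold or the optimal controller for a general sub-Gaussian law, and our constants depend on the dimension.

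Behind these results is a question of estimation, namely which laws the error of an estimator can have. It is related to the convolution theorem \cite{Hajek} and to the comparison of location experiments \cite{Torgersen}. The error law of a given estimator is computed in \cite{BDS}. In \cite{LBP}, Laplace, Erlang and uniform location models are transformed into Gaussian ones by rejection sampling, up to a small error in total variation. Here the error must be exactly Gaussian, for an arbitrary sub-Gaussian law, and smaller than the noise of the observation.

Section \ref{background} recalls the filtering facts that we need. Section \ref{formulation} states the problem and reduces it to a static one. Section \ref{estimators} constructs the estimators, and Section \ref{solution} applies them to steering. Section \ref{example} works out the case of an inertial particle.

\section{Background}\label{background}
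Let $x^0,z^0$ be the solution of \eqref{system} for $u=0$. Consider the Kalman--Bucy filter designed for $\xi=0$,
\begin{align*}
\dot P&=AP+PA'+B_1B_1'-PH'HP, & P(0)&=\Sigma_0,\\
d\hat x&=A\hat x\,dt+PH'\,d\iota,\qquad d\iota:=dz^0-H\hat x\,dt, & \hat x(0)&=0,\quad \iota(0)=0,
\end{align*}
and let $\dot\Psi=(A-PH'H)\Psi$ with $\Psi(0)=I$. The processes $\iota$ and $z^0$ generate the same completed filtration $(\cZ_t)$. By linearity,
\begin{equation}\label{decomp}
x^0=\hat x+\Psi\xi+\tilde x,\qquad d\iota=H\Psi\xi\,dt+dW,
\end{equation}
where $\tilde x$ and $W$ are the error and the innovation of the filter when $\xi=0$. They are independent of $\xi$. By the Kalman--Bucy theorem \cite{LS}, $W$ is a standard Wiener process, and $\tilde x(t)\sim\cN(0,P(t))$ is independent of $W|_{[0,t]}$. Finite-dimensional statistics of this kind for non-Gaussian initial laws go back to \cite{BK,Makowski}.

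For $0<\tau\le T$ put
\[
R_\tau:=\int_0^\tau\Psi'H'H\Psi\,dt,\qquad L_\tau:=C\Phi(T,\tau)\Psi(\tau),\qquad D_\tau:=L_\tau R_\tau^{-1}L_\tau'.
\]
If $H\Psi d=0$ on $[0,\tau]$ for a vector $d$, then $\Psi(t)d=\Phi(t,0)d$ there, and observability gives $d=0$. Hence $R_\tau>0$. By \eqref{gramian}, $L_\tau$ has rank $p$, so $D_\tau>0$. The least-squares estimate of $\xi$ is
\begin{equation}\label{ls}
R_\tau^{-1}\int_0^\tau\Psi'H'\,d\iota=\xi+\eta_\tau,\qquad \eta_\tau:=R_\tau^{-1}\int_0^\tau\Psi'H'\,dW\sim\cN(0,R_\tau^{-1}).
\end{equation}
From \eqref{decomp}, the terminal output under a control $u$ is
\begin{equation}\label{output}
y(T)=L_\tau\xi+g_\tau+C\Phi(T,\tau)\hat x(\tau)+\int_0^T\Gamma u\,dt,
\end{equation}
where $g_\tau:=C\Phi(T,\tau)\tilde x(\tau)+\int_\tau^TC\Phi(T,t)B_1\,dw$. This vector has a Gaussian law $\cN(0,\Pi_\tau)$ and is independent of $(\xi,W|_{[0,\tau]})$.

All these matrices are continuous in $\tau$. We omit the subscript when $\tau=T$; thus $\Pi=CP(T)C'$. If $\xi\sim\cN(0,\sigma^2I)$, the conditional covariance of $Cx^0(T)$ given $\cZ_T$ is $\Pi+L(\sigma^{-2}I+R)^{-1}L'$. As $\sigma\to\infty$ it increases to the \emph{diffuse covariance}
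\[
\Sigma_\infty:=\Pi+D.
\]
Below, $|d|_Q^2:=d'Qd$, the density of $\cN(0,sI)$ is $\varphi_s$, and $\varphi:=\varphi_1$.

\section{Problem formulation}\label{formulation}
A control is \emph{admissible} if it is progressively measurable with respect to $(\cZ_t)$ and has finite energy $\E\int_0^T|u|^2dt$. This includes every feedback from $z$ that is well posed, in the sense that $z$ is a causal function of $z^0$; see \cite{GL}. Conversely, a controller recovers $z^0$ by subtracting from $z$ the response to its own past input. A law is \emph{reachable} if it is the law of $y(T)$ under an admissible control.

\begin{problem}\label{pro:steering}
Determine the laws $\rho$ for which $\cN(0,\Sigma)$ is reachable for some $\Sigma<\Sigma_\infty$.
\end{problem}

By an \emph{estimator} based on an observation we mean a Borel function of that observation and of a random seed that is independent of the signal and the noise. One atomless seed generates any number of independent ones, with any prescribed laws. In \eqref{output}, the controller can only subtract from $L_\tau\xi$ something that it knows. This leads to a static problem.

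\begin{problem}\label{pro:static}
Given $s>0$, find an estimator $a$ based on $\xi+\eta_\tau$ such that $L_\tau\xi-a\sim\cN(0,sD_\tau)$.
\end{problem}

\begin{proposition}\label{prop:reduction}
(i) Under every admissible control, $y(T)=g+L\xi-a$, where $a$ is an estimator based on $\xi+\eta$, and $g$ is independent of $(\xi,a)$.

(ii) Fix $s>0$, and suppose that Problem \ref{pro:static} is solvable for all $\tau<T$ close to $T$. Then $\cN(0,\Sigma)$ is reachable for every $\Sigma>\Pi+sD$. So is its convolution with any law of finite second moment.
\end{proposition}

\begin{proof}
(i) The process $\iota(t)-(\int_0^tH\Psi)(\xi+\eta)=W(t)-(\int_0^tH\Psi)\eta$ is jointly Gaussian with $\eta$ and uncorrelated with it. It is therefore independent of $(\xi,\eta)$. Together with $\xi+\eta$ it generates $\cZ_T$. Use it as the seed, and take $a=-C\hat x(T)-\int_0^T\Gamma u\,dt$.

(ii) Choose $\tau<T$ close to $T$ with $\Sigma>\Pi_\tau+sD_\tau$. The measurements themselves provide a seed. Take a nonzero $\psi\in L^2(0,\tau)$ orthogonal to the columns of $H\Psi$, and set
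\begin{equation}\label{seed}
\zeta_\tau:=\Big|\int_0^\tau\psi'\,d\iota\Big|=\Big|\int_0^\tau\psi'\,dW\Big|.
\end{equation}
This variable is atomless, $\cZ_\tau$-measurable and independent of $(\xi,\eta_\tau)$. Start from a solution of Problem \ref{pro:static}, and subtract from it an independent vector with law $\cN(0,\Sigma-\Pi_\tau-sD_\tau)$, convolved with the additional law if there is one. Call the result $a$. It is square integrable, because $\xi$ and $L_\tau\xi-a$ are. Set $u=0$ on $[0,\tau]$ and
\[
u(t)=-\Gamma(t)'G(\tau)^{-1}\big(a+C\Phi(T,\tau)\hat x(\tau)\big),\qquad t>\tau.
\]
By \eqref{output}, $y(T)=g_\tau+L_\tau\xi-a$, which has the required law.
\end{proof}

The control in (ii) is a deterministic function of $z|_{[0,\tau]}=z^0|_{[0,\tau]}$. The choice $a=L_\tau(\xi+\eta_\tau)$ solves Problem \ref{pro:static} with $s=1$. Hence \emph{every $\Sigma>\Sigma_\infty$ is reachable, whatever $\rho$ may be}. The issue is whether $s<1$ is possible.

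For later use, call a control \emph{linear} if it has the form $u_k(t)=\int_0^tk(t,r)\,d\iota(r)$ with a deterministic kernel $k\in L^2(\{0\le r\le t\le T\})$. Since $\hat x(T)=\int_0^T\Phi(T,r)PH'\,d\iota$, such a control gives
\begin{equation}\label{linear}
y(T)=g+\int_0^TF_k\,dW+M_k\xi,
\end{equation}
where
\[
F_k(r):=C\Phi(T,r)P(r)H(r)'+\int_r^T\Gamma(t)k(t,r)\,dt,\qquad M_k:=L+\int_0^TF_kH\Psi\,dr.
\]
The sum of the first two terms in \eqref{linear} is independent of $\xi$, and it is Gaussian with covariance $\Sigma_k:=\Pi+\int_0^TF_kF_k'\,dr$.

\section{Estimators with exactly Gaussian error}\label{estimators}
In this section $X\in\R^p$ has law $\mu$, and we observe $Z=X+N$, where $N\sim\cN(0,I)$ is independent of $X$. We look for a shift $a$, chosen from $Z$, that makes $X+a$ Gaussian. Assume first that
\begin{equation}\label{small}
\E e^{|X|^2/\varepsilon^2}\le2,\qquad 0<s\le1,\qquad 0<\varepsilon\le\frac{s}{16\sqrt p}.
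\end{equation}
For $\beta\in\R^p$, define the probability measure
\[
\nu_\beta(dx):=\frac1{m(\beta)}\exp\Big\{\beta'x+\tfrac12(s^{-1}-1)|x|^2\Big\}\mu(dx),
\]
where $m(\beta)<\infty$ is the normalizing constant. Expanding the squares gives, for all $z,a\in\R^p$,
\begin{equation}\label{bayes}
\varphi(z-x)\,\mu(dx)=\frac{\varphi(z)\,m(z+a/s)}{\varphi_s(a)}\;\varphi_s(x+a)\,\nu_{z+a/s}(dx).
\end{equation}
Thus, to obtain the density $\varphi_s$ for $X+a$, we must write Lebesgue measure as a mixture of translates of the measures $\nu_\beta$. All the translates of a single $\nu_\beta$ would do, but they would call for observations $z=\beta-a/s$ that occur too rarely. We need a mixture in which $\beta$ stays close to $a/s$.

We obtain one from a random tiling of $\R^p$, using two known devices. The first is the Gumbel-max, or Poisson, representation of a family of laws \cite{MTM,LEG}. The second is the dimension count behind mixed subdivisions \cite{HS} and the Shapley--Folkman lemma \cite{Starr}.

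\begin{proposition}\label{prop:tiling}
Assume \eqref{small}. There are measurable random fields $\beta(b)\in\R^p$ and $\chi(b)\in[1,p+1]$, indexed by $b\in\R^p$, such that for every Borel $f\ge0$
\begin{equation}\label{tiling}
\E\int\chi(b)\int f(x+b)\,\nu_{\beta(b)}(dx)\,db=\int f(r)\,dr.
\end{equation}
Moreover, for a random variable $\Lambda\ge0$ with $\E e^{\Lambda/4}\le2^p$,
\begin{equation}\label{close}
|\beta(b)-b/s|^2\le\Lambda/16+|b|^2/512\qquad\text{for all }b.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a random convex function.} Let $x_1,x_2,\dots$ be independent with law $\nu_0$, and let $t_1<t_2<\cdots$ be the arrival times of an independent Poisson process of rate one. Let $\ell$ be a function with $\int e^\ell d\nu_0<\infty$. By the mapping theorem \cite{Kingman}, the points $(x_i,t_ie^{-\ell(x_i)})$ form a Poisson process of intensity $e^\ell\nu_0\otimes dt$. Consequently, almost surely, $t_ie^{-\ell(x_i)}\to\infty$ and the minimum of this sequence is attained at a single index. The minimum is exponential with rate $\int e^\ell d\nu_0$, and the minimizing $x_i$ has law proportional to $e^\ell\nu_0$. Define
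\[
h(\beta):=\max_i\,(\beta'x_i-\log t_i).
\]
Taking $\ell(x)=k|x|$ for $k=1,2,\dots$ shows that, almost surely, $h$ is on each bounded set the maximum of finitely many affine functions. Call $h$ \emph{regular} at $\beta$ if the maximum is attained at a single index. Taking $\ell(x)=\beta'x$ shows that
\begin{equation}\label{gumbel}
\text{for fixed $\beta$, $h$ is almost surely regular at $\beta$, and }\nabla h(\beta)\sim\nu_\beta.
\end{equation}

\emph{Step 2: general position.} Let $h_0,\dots,h_p$ be independent copies of $h$, built from points $(x_i^j,t_i^j)$. We claim that, almost surely, at \emph{every} $\beta$ at least one of them is regular. Otherwise, for some indices $i_j\ne l_j$, the $p+1$ equations
\[
\beta'(x^j_{i_j}-x^j_{l_j})=\log t^j_{i_j}-\log t^j_{l_j},\qquad j=0,\dots,p,
\]
would have a solution $\beta\in\R^p$. Fix the indices and condition on all the $x_i^j$. Solvability confines the vector of right-hand sides to a fixed proper subspace of $\R^{p+1}$. Its components are independent and have densities, so this has probability zero. There are countably many choices of indices, and the claim follows.

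\emph{Step 3: the tiling.} For $r,b\in\R^p$, define $\bar\beta(r)$ and $\beta(b)$ by
\begin{equation}\label{inclusions}
r\in s\bar\beta(r)+\sum_{j=0}^p\partial h_j(\bar\beta(r)),\qquad
b\in s\beta(b)+\sum_{j=1}^p\partial h_j(\beta(b)).
\end{equation}
Each inclusion is the optimality condition for minimizing a finite, strongly convex function. Its solution therefore exists, is unique, and depends measurably on the data. Let $n_0(\beta)$ be the number of $j\in\{1,\dots,p\}$ for which $h_j$ is regular at $\beta$. By Step 2, we may share each point $r$ equally among those $j\in\{0,\dots,p\}$ for which $h_j$ is regular at $\bar\beta(r)$. By symmetry in $j$,
\[
\int f(r)\,dr=(p+1)\,\E\int f(r)\,\frac{\mathbf 1\{h_0\text{ is regular at }\bar\beta(r)\}}{1+n_0(\bar\beta(r))}\,dr.
\]
Let $O_i$ be the set of $\beta$ at which the maximum defining $h_0$ is attained only at the index $i$. On $O_i$ we have $\partial h_0=\{x_i^0\}$. By \eqref{inclusions}, $\bar\beta(r)\in O_i$ if and only if $\beta(r-x_i^0)\in O_i$, and then these two points coincide. On that set substitute $r=b+x_i^0$, and sum over $i$. With $\chi(b):=(p+1)/(1+n_0(\beta(b)))$, we obtain
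\[
\int f(r)\,dr=\E\int\chi(b)\,f\big(b+\nabla h_0(\beta(b))\big)\,\mathbf 1\{h_0\text{ is regular at }\beta(b)\}\,db.
\]
The fields $\beta(b)$ and $\chi(b)$ depend only on $h_1,\dots,h_p$. Averaging over $h_0$ with \eqref{gumbel} gives \eqref{tiling}.

\emph{Step 4: the bound.} For the function $h$ of Step 1, put
\[
\Lambda_h:=\max_i\Big(\frac{|x_i|^2}{2\varepsilon^2}-\log\frac{t_i}{t_1}\Big)\ge\frac{|x_1|^2}{2\varepsilon^2}.
\]
Then $e^{\Lambda_h}=t_1/t_*$, where $t_*$ is exponential with rate $\int e^{|x|^2/(2\varepsilon^2)}d\nu_0$. This rate is at most $2$, because $\varepsilon^2\le s$ and $m(0)\ge1$. By Cauchy--Schwarz,
\[
\E e^{\Lambda_h/4}\le\big(\E t_1^{1/2}\;\E t_*^{-1/2}\big)^{1/2}\le(2\pi)^{1/4}<2.
\]
If the index $i$ attains the maximum in $h(\beta)$, then $\log(t_i/t_1)\le\beta'(x_i-x_1)$. Hence $\varrho:=\max(|x_i|,|x_1|)$ satisfies $\varrho^2\le2\varepsilon^2\Lambda_h+4\varepsilon^2|\beta|\varrho$. Since $\partial h(\beta)$ is the convex hull of such $x_i$, each of its elements has norm at most $\varepsilon\sqrt{2\Lambda_h}+4\varepsilon^2|\beta|$.

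Set $\Lambda:=\sum_{j=1}^p\Lambda_{h_j}$ and $\theta:=\beta(b)-b/s$. By \eqref{inclusions},
\[
s|\theta|\le\varepsilon\sqrt{2p\Lambda}+4p\varepsilon^2\big(|\theta|+|b|/s\big).
\]
By \eqref{small}, $4p\varepsilon^2\le s^2/64\le s/2$. Therefore $|\theta|\le\sqrt{2\Lambda}/8+|b|/32$, which implies \eqref{close}.
\end{proof}

Next we turn this mixture into a rule that is allowed to fail, but that produces an exactly Gaussian vector when it succeeds.

\begin{proposition}\label{prop:success}
Assume \eqref{small}, and let $q:=\big(2(p+1)8^p\big)^{-1}$. There is a kernel $\kappa(da|z)$ of total mass at most one such that, for every Borel $f\ge0$,
\begin{equation}\label{success}
\E\int f(X+a)\,\kappa(da|Z)=q\int f(r)\varphi_s(r)\,dr.
\end{equation}
\end{proposition}

\begin{proof}
Let $U\sim\cN(0,I/4)$ be independent of the fields in Proposition \ref{prop:tiling}, and write $\theta(b)=\beta(b)-b/s$. Define measures $\pi$ and $Q$ on pairs $(z,a)$ by
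\[
\int F\,d\pi:=\E\int\chi(b)\,F\big(\theta(b)+U,\;b-sU\big)\,db,\qquad
dQ:=\frac{q\,\varphi_s(a)}{\varphi(z)\,m(z+a/s)}\,d\pi.
\]
In this parametrization $z+a/s=\beta(b)$. Apply \eqref{bayes}, and then \eqref{tiling} for each fixed $U$:
\[
\iint f(x+a)\varphi(z-x)\,\mu(dx)\,Q(dz,da)
=q\,\E\int\chi(b)\int(f\varphi_s)(x+b-sU)\,\nu_{\beta(b)}(dx)\,db
=q\int f\varphi_s.
\]
It remains to show that the $z$-marginal of $Q$ has density at most one, for then $Q$ disintegrates as $\kappa(da|z)\,dz$. That density is
\[
q\,\E\int\chi(b)\,\frac{\varphi_{1/4}(V)\,\varphi_s(b-sV)}{\varphi(V+\theta(b))\,m(\beta(b))}\,db,\qquad V:=z-\theta(b).
\]
We have
\[
\frac{\varphi_{1/4}(V)}{\varphi(V+\theta)}\le2^pe^{|\theta|^2-|V|^2},\qquad
\varphi_s(b-sV)\le2^{p/2}\varphi_{2s}(b)\,e^{|V|^2/2}.
\]
Jensen's inequality gives $\E|X|\le\varepsilon$ and $m(\beta)\ge\E e^{\beta'X}\ge e^{-\varepsilon|\beta|}$. Also
\[
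\varepsilon|\beta(b)|\le|\theta|+|b|/16\le|\theta|^2+|b|^2/256+1/2.
\]
By \eqref{close}, the density is thus at most
\[
q(p+1)2^{3p/2}e^{1/2}\;\E e^{\Lambda/8}\int\varphi_{2s}(b)\,e^{|b|^2/128}\,db
\le q(p+1)2^{3p/2}\cdot2\cdot2^p\cdot2^{p/2}=1.\qedhere
\]
\end{proof}

The probability $q$ of success depends neither on $\mu$ nor on $s$. When $X$ is small, the successes can therefore compensate for the failures. The result is as follows.

\begin{thm}\label{thm:estimator}
For each $p$ there is $c_p>0$ with the following property. Let $X\in\R^p$ satisfy $\E e^{|X|^2/K^2}\le2$ for some $K>0$, and let $N\sim\cN(0,I)$ be independent of $X$. Then there is an estimator $\hat X$, based on $X+N$, with $X-\hat X\sim\cN(0,sI)$, in each of the cases
\[
\text{(i) }\ s=K/c_p\le1;\qquad\qquad
\text{(ii) }\ s=\frac1{1+\gamma},\quad \gamma:=\min\Big\{1,\frac{c_p^2}{4K^2}\Big\}.
\]
\end{thm}

\begin{proof}
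Define $\omega\in(0,1)$ by $(1-\omega)^{p/2}=1-q/2$, and let $c_p:=\min\{1/(32\sqrt p),\sqrt{q\omega/2}\}$.

(i) Apply Proposition \ref{prop:success} with $\varepsilon=K$ and with $s/2$ in place of $s$. Given $Z=X+N$, declare success with probability $\kappa(\R^p|Z)$, and in that case draw $a$ from the normalized kernel. The measure $\mu_f:=\Prob(X\in\cdot\,,\text{ failure})$ has mass $1-q$ and satisfies $\mu_f\le\mu$. Since $K^2/(\omega s)\le q/2$, Jensen's inequality gives $\E e^{|X|^2/(\omega s)}\le2^{q/2}\le1+q/2$. Hence
\[
\int e^{|x|^2/(\omega s)}\mu_f(dx)\le1-q+\E\big(e^{|X|^2/(\omega s)}-1\big)\le(1-\omega)^{p/2}.
\]
From $|r|^2\le|r-x|^2/(1-\omega)+|x|^2/\omega$ we get
\[
\varphi_{(1-\omega)s/2}(r-x)\le(1-\omega)^{-p/2}\,e^{|x|^2/(\omega s)}\,\varphi_{s/2}(r).
\]
These two inequalities show that
\[
\phi:=q^{-1}\big(\varphi_{s/2}-\mu_f*\varphi_{(1-\omega)s/2}\big)
\]
is nonnegative. Its integral is one. On success, let $-\hat X$ be $a$ plus an independent sample from $\phi$. On failure, let $-\hat X$ be an independent sample from $\varphi_{(1-\omega)s/2}*\varphi_{s/2}$. By \eqref{success}, the density of $X-\hat X$ is
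\[
q\,\varphi_{s/2}*\phi+\mu_f*\varphi_{(1-\omega)s/2}*\varphi_{s/2}=\varphi_{s/2}*\varphi_{s/2}=\varphi_s.
\]

(ii) We split the observation in two, by a standard device (see, e.g., \cite{fission}). Generate an independent $\tilde N\sim\cN(0,I)$ and form
\[
Z_1:=\sqrt\gamma\,Z+\sqrt{1-\gamma}\,\tilde N=\sqrt\gamma\,X+N_1,\qquad
Z_2:=\sqrt{1-\gamma}\,Z-\sqrt\gamma\,\tilde N=\sqrt{1-\gamma}\,X+N_2.
\]
Here $N_1,N_2$ are standard normal, and $X,N_1,N_2$ are independent. The vector $\sqrt\gamma X$ satisfies the hypothesis with constant $c_p/2$. By (i), there is an estimator $\hat X_1$ based on $Z_1$ with $E_1:=\sqrt\gamma X-\hat X_1\sim\cN(0,I/2)$. This error is independent of $N_2$. Setting
\[
\hat X:=\frac{2\sqrt\gamma\,\hat X_1+\sqrt{1-\gamma}\,Z_2}{1+\gamma}
\quad\text{gives}\quad
X-\hat X=\frac{2\sqrt\gamma\,E_1-\sqrt{1-\gamma}\,N_2}{1+\gamma}\sim\cN\Big(0,\frac I{1+\gamma}\Big).\qedhere
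\]
\end{proof}

\section{Solution to the partially observed steering problem}\label{solution}
Let $\Delta:=\xi-\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. We begin with a necessary condition. Its proof is a two-point argument of the kind used in \cite{WW}.

\begin{proposition}\label{prop:necessary}
Suppose that an admissible control gives $\E e^{\lambda'y(T)}\le c\,e^{\lambda'\Sigma\lambda/2}$ for all $\lambda\in\R^p$. Then, for all $\lambda$,
\begin{equation}\label{twopoint}
\E\exp\big\{\lambda'L\Delta-\tfrac14|\Delta|_R^2\big\}\le c^2e^{\lambda'(\Sigma-\Pi)\lambda}.
\end{equation}
If moreover $\Sigma\le\Pi+(1-\delta)D$ with $0<\delta\le1$, then
\begin{equation}\label{integrated}
\E\exp\Big\{\tfrac14\Big[(1+\delta/2)|L\Delta|^2_{D^{-1}}-|\Delta|_R^2\Big]\Big\}\le c^2(2/\delta)^{p/2}.
\end{equation}
\end{proposition}

\begin{proof}
Take $a$ from Proposition \ref{prop:reduction}(i), and put $f_\pm(x):=\E[e^{\pm\lambda'(Lx-a)}\mid\xi=x]$. Since $g$ is independent of $(\xi,a)$, we have $\E f_\pm(\xi)\le c\,e^{\lambda'(\Sigma-\Pi)\lambda/2}$. Let $n_x$ be the density of $\cN(x,R^{-1})$. Cauchy--Schwarz, applied over the observation and the seed, gives
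\[
f_+(x)f_-(\tilde x)\ge e^{\lambda'L(x-\tilde x)}\Big(\int\sqrt{n_xn_{\tilde x}}\Big)^2
=\exp\big\{\lambda'L(x-\tilde x)-\tfrac14|x-\tilde x|_R^2\big\}.
\]
Integration against $\rho\otimes\rho$ proves \eqref{twopoint}. Now let $\vartheta=1-\delta/2$, multiply \eqref{twopoint} by $e^{-\vartheta\lambda'D\lambda}$, and integrate over $\lambda$. This yields
\[
\vartheta^{-p/2}\,\E\exp\Big\{\tfrac1{4\vartheta}|L\Delta|^2_{D^{-1}}-\tfrac14|\Delta|_R^2\Big\}\le c^2(\delta/2)^{-p/2}.
\]
As $1/\vartheta\ge1+\delta/2$, we obtain \eqref{integrated}.
\end{proof}

The matrix $D^{-1/2}LR^{-1/2}$ has orthonormal rows. Complete it to an orthogonal matrix and apply this to $R^{1/2}d$. We obtain linear coordinates $d_\parallel=D^{-1/2}Ld\in\R^p$ and $d_\perp\in\R^{n-p}$ with $|d|_R^2=|d_\parallel|^2+|d_\perp|^2$. The subspace $\{d_\perp=0\}$ is the range of $R^{-1}L'$. It consists of the initial displacements that affect the output most, relative to their effect on the measurements. For $0<\alpha<1$, the cone
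\[
\cC_\alpha:=\big\{d\in\R^n:\ |Ld|^2_{D^{-1}}\ge(1-\alpha)|d|_R^2\big\}
\]
surrounds this subspace. Inequality \eqref{integrated} suggests the condition
\begin{equation}\label{cone}
\E\big[e^{\alpha|\Delta|_R^2}\,\mathbf 1\{\Delta\in\cC_\alpha\}\big]<\infty\qquad\text{for some }\alpha\in(0,1).
\end{equation}
It holds whenever $\xi$ is sub-Gaussian. For $p=n$ the cone is all of $\R^n$, and Jensen's inequality in $\tilde\xi$ shows that \eqref{cone} holds only then.

\begin{proposition}\label{prop:cone}
Under \eqref{cone}, there is $s<1$ such that Problem \ref{pro:static} is solvable for all $\tau$ close to $T$.
\end{proposition}

\begin{proof}
First let $\tau=T$, and let $M$ be the expectation in \eqref{cone}. Observing $\xi+\eta$ amounts to observing $\xi_\parallel+N$ and $S:=\xi_\perp+N_\perp$, with independent standard normal noises. From $S$ and a seed, draw $\xi^*$ according to the conditional law of $\xi$ given $S$. Put $\Delta^*:=\xi-\xi^*$ and $X:=\Delta^*_\parallel$. Then $X$ is independent of $N$, and $X+N$ is known.

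We claim that $X$ is sub-Gaussian. If $p=n$, there is no $S$, the vector $\Delta^*$ has the law of $\Delta$, and $\Prob(|X|>r)\le Me^{-\alpha r^2}$. If $p<n$, let $f_S$ be the density of $S$. The law of $(\xi,\xi^*,S)$ is
\begin{equation}\label{joint}
\rho(dx)\,\rho(dx^*)\,\frac{\varphi(\sigma-x_\perp)\,\varphi(\sigma-x^*_\perp)}{f_S(\sigma)}\,d\sigma.
\end{equation}
Fix $r>0$ and put $\ell:=e^{-\alpha r^2/2}$. We cover the event $\{|\Delta^*|_R>r\}$, which contains $\{|X|>r\}$, by three cases.

If $\Delta^*\notin\cC_\alpha$, then $|\Delta^*_\perp|>\sqrt\alpha\,r$. Both $S-\xi_\perp$ and $S-\xi_\perp^*$ are standard normal. This case therefore has probability at most $2\,\Prob(|N_\perp|>\sqrt\alpha\,r/2)\le2^{1+n/2}e^{-\alpha r^2/16}$.

The case $\Delta^*\in\cC_\alpha$ and $f_S(S)\ge\ell$ has, by \eqref{joint} and $\varphi\le1$, probability at most
\[
\ell^{-1}\,\Prob(\Delta\in\cC_\alpha,\ |\Delta|_R>r)\le Me^{-\alpha r^2/2}.
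\]

For the case $f_S(S)<\ell$, put $\varrho:=\ell^{-1/(n+2)}\ge1$. Then
\[
\Prob(f_S(S)<\ell)\le\Prob(|S|>\varrho)+\ell(2\varrho)^n\le\big(\E|\xi|_R^2+n+2^n\big)\,\ell^{2/(n+2)}.
\]

It follows that $\E e^{|X|^2/K^2}\le2$ for a constant $K$ that depends only on $n$, on $\alpha$, and on upper bounds for $M$ and $\E|\xi|_R^2$. Take $\hat X$ from Theorem \ref{thm:estimator}(ii). The estimator $a:=L\xi^*+D^{1/2}\hat X$ has error $D^{1/2}(X-\hat X)\sim\cN(0,sD)$, where $s<1$ depends only on $p$ and $K$.

Now let $\tau\uparrow T$. The ratio $|L_\tau d|^2_{D_\tau^{-1}}/|d|^2_{R_\tau}$ converges uniformly on the unit sphere. So, for $\tau$ close to $T$, the cone defined by $(L_\tau,R_\tau)$ with parameter $\alpha/2$ lies in $\cC_\alpha$. Also $R_\tau\le R$. The preceding argument thus applies at time $\tau$, with $\alpha/2$ and with the same upper bounds. It gives one value $s<1$ for all such $\tau$.
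\end{proof}

We can now answer Problem \ref{pro:steering}.

\begin{thm}\label{thm:main}
Under the standing assumptions on \eqref{system}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cN(0,\Sigma)$ is reachable for some $\Sigma<\Sigma_\infty$.
\item[(b)] Some admissible control gives $\E\exp\{\frac12y(T)'\Sigma^{-1}y(T)\}<\infty$ for some $0<\Sigma<\Sigma_\infty$.
\item[(c)] Condition \eqref{cone} holds.
\end{enumerate}
For $p=n$, they hold if and only if the initial state is sub-Gaussian.
\end{thm}

\begin{proof}
To pass from (a) to (b), enlarge $\Sigma$ slightly. Under (b), the inequality $\lambda'y\le\frac12\lambda'\Sigma\lambda+\frac12y'\Sigma^{-1}y$ gives the hypothesis of Proposition \ref{prop:necessary}, and $\Sigma\le\Pi+(1-\delta)D$ for some $\delta\in(0,1)$. On $\cC_\alpha$, the exponent in \eqref{integrated} is at least $\frac14[(1+\delta/2)(1-\alpha)-1]\,|\Delta|_R^2$. For small $\alpha$ this is at least $\alpha|\Delta|_R^2$, so (c) holds. Finally, (c) implies (a) by Propositions \ref{prop:cone} and \ref{prop:reduction}(ii), with $\Sigma=\Pi+\frac12(1+s)D$.
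\end{proof}

For $p=n$ and a large sub-Gaussian norm $K$, the relative gain has order $K^{-2}$, up to a logarithm.

\begin{thm}\label{thm:size}
Let $\xi\not\equiv0$, and let $K\in(0,\infty]$ be the least number with $\E\exp\{|\xi|_R^2/K^2\}\le2$. If $K<\infty$, then $\cN(0,\Sigma)$ is reachable for every
\[
\Sigma>\Pi+sD,\qquad s:=\min\Big\{\frac K{c_p},\ \frac1{1+\min\{1,c_p^2/(4K^2)\}}\Big\}.
\]
Conversely, if $p=n$ and $\cN(0,\Sigma)$ is reachable with $\Sigma\le\Pi+(1-\delta)D$, $0<\delta\le1$, then $K^2\le8n\,\delta^{-1}\log_2(2/\delta)$.
\end{thm}

\begin{proof}
For each $\tau$, the vector $X=D_\tau^{-1/2}L_\tau\xi$ satisfies $|X|\le|\xi|_{R_\tau}\le|\xi|_R$. By \eqref{ls}, it is observed in standard normal noise. Theorem \ref{thm:estimator} and Proposition \ref{prop:reduction}(ii) give the first claim.

For the converse, \eqref{integrated} with $c=1$ and Jensen's inequality in $\tilde\xi$ give $\E e^{\delta|\xi|_R^2/8}\le2^r$, where $r:=n\log_2(2/\delta)\ge1$. By Jensen's inequality again, $\E e^{\delta|\xi|_R^2/(8r)}\le2$.
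\end{proof}

In two situations $\Sigma_\infty$ is the exact threshold. Call $\xi$ \emph{heavy-tailed in all directions} if, for some $r_0$,
\[
\log\Prob(|\xi-x|\le r_0)=o(|x|^2)\qquad\text{as }|x|\to\infty.
\]
Nondegenerate Laplace and Student laws have this property. So does any mixture that gives one of them positive weight.

\begin{thm}\label{thm:diffuse}
Suppose that an admissible control gives $y(T)\sim\cN(0,\Sigma)$. Then $\Sigma\ge\Sigma_\infty$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\xi$ is heavy-tailed in all directions;
\item[(ii)] the control is linear, and no nonzero linear functional of $\xi$ is Gaussian or constant.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The exponent on the left of \eqref{twopoint} equals $\lambda'D\lambda-\frac14|\Delta-2R^{-1}L'\lambda|_R^2$. Confining $\tilde\xi$ to a fixed ball of positive probability shows that $\Delta$ lies within a fixed distance of $2R^{-1}L'\lambda$ with probability $e^{-o(|\lambda|^2)}$. Thus $\lambda'(\Sigma-\Pi)\lambda\ge\lambda'D\lambda-o(|\lambda|^2)$. Let $\lambda\to\infty$ along rays.

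(ii) Dividing characteristic functions in \eqref{linear} shows that every $\lambda'M_k\xi$ is Gaussian or constant. Hence $M_k=0$, that is, $\int_0^TF_kH\Psi\,dr=-L$, and $\Sigma=\Sigma_k$. With $\tilde F:=F_k+LR^{-1}\Psi'H'$, we find $0\le\int_0^T\tilde F\tilde F'\,dr=\Sigma_k-\Pi-D$.
\end{proof}

We finally turn to energy. Fix $\Sigma>\Pi$. Let $J(\epsilon)$ be the infimum of $\E\int_0^T|u|^2dt$ over the admissible controls that give $y(T)\sim\cN(0,\Sigma)$ when $x(0)=\epsilon\xi+\xi_g$, with $\inf\emptyset=\infty$. Thus $J(0)$ is the value of the Gaussian problem.

\begin{thm}\label{thm:energy}
Let $\Sigma>\Pi$. Then $J(0)<\infty$. If $\xi$ is sub-Gaussian, then $J(\epsilon)\to J(0)$ as $\epsilon\to0$. If $\xi$ is heavy-tailed in all directions and $\Sigma\not\ge\Sigma_\infty$, then $J(\epsilon)=\infty$ for every $\epsilon\ne0$.
\end{thm}

\begin{proof}
The last claim follows from Theorem \ref{thm:diffuse}(i). For the others, let $\|k\|$ be the $L^2$ norm of a kernel, and set
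\[
j(k):=\|k\|^2+\tr\big(G(0)^{-1}(\Sigma-\Sigma_k)\big),\qquad J_*:=\inf\{j(k):\Sigma_k\le\Sigma\}.
\]
We show that $J(0)=J_*<\infty$ and, for sub-Gaussian $\xi$, that $J(\epsilon)\to J_*$.

\emph{Lower bound.} Let $u$ achieve the target. Project $u(t)$ onto the closed linear span of $W$. By adaptedness, this gives $u(t)=\int_0^tk(t,r)\,dW(r)+u^\perp(t)$. Then
\[
y(T)=g+\int_0^TF_k\,dW+y^\perp,\qquad y^\perp:=\epsilon\,C\Phi(T,0)\xi+\int_0^T\Gamma u^\perp dt.
\]
The three terms are orthogonal, so $\Sigma-\Sigma_k=\E\,y^\perp(y^\perp)'$. This matrix lies between $0$ and $\Sigma$. Hence
\[
\E\int_0^T|u|^2dt\ge\|k\|^2+\E\big|y^\perp-\epsilon\,C\Phi(T,0)\xi\big|^2_{G(0)^{-1}}\ge j(k)-c|\epsilon|\ge J_*-c|\epsilon|,
\]
where $c$ depends neither on $u$ nor on $\epsilon$.

\emph{Upper bound.} For $0<\tau<T$, the kernel
\[
k^\tau(t,r):=-\mathbf 1\{r\le\tau<t\}\,\Gamma(t)'G(\tau)^{-1}C\Phi(T,r)P(r)H(r)'
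\]
has $F_{k^\tau}=0$ on $[0,\tau]$, and $\Sigma_{k^\tau}\to\Pi$ as $\tau\uparrow T$. So some kernel satisfies $\Sigma_k<\Sigma$, and $J_*<\infty$. The map $k\mapsto\Sigma_k$ is continuous and matrix convex. Therefore $J_*$ is also the infimum over kernels with $\Sigma_k<\Sigma$. Replacing $k(\cdot,r)$ by $k^\tau(\cdot,r)$ for $r\le\tau$ changes $k$ by $o(1)$ in $L^2$ as $\tau\downarrow0$. Given $\delta>0$, we can thus fix $k$ and $\tau>0$ such that
\[
\Sigma_k<\Sigma,\qquad F_k=0\text{ on }[0,\tau],\qquad \|k\|^2+\tr\big(G(\tau)^{-1}(\Sigma-\Sigma_k)\big)\le J_*+\delta.
\]

For small $\epsilon\neq0$, apply Theorem \ref{thm:estimator}(i) in dimension $n$ to $X=\epsilon R_\tau^{1/2}\xi$. It gives a $\cZ_\tau$-measurable $a$ with $\epsilon\xi-a\sim\cN(0,sR_\tau^{-1})$ and $s=O(|\epsilon|)$. For $\epsilon=0$, take $a=0$ and $s=0$. From an independent part of the seed \eqref{seed}, generate
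\[
b\sim\cN\big(0,\ \Sigma-\Sigma_k-sM_kR_\tau^{-1}M_k'\big).
\]
Use the control $u=u_k+\mathbf 1\{t>\tau\}\,\Gamma(t)'G(\tau)^{-1}(b-M_ka)$. By \eqref{linear},
\[
y(T)=\Big(g+\int_\tau^TF_k\,dW\Big)+M_k(\epsilon\xi-a)+b.
\]
The three terms are independent and Gaussian, and their covariances add up to $\Sigma$.

As $\epsilon\to0$, we have $a\to0$ and $u_k\to\int_0^tk\,dW$ in mean square. The vector $b$ is an even function of $W$, so it is orthogonal to all Wiener integrals. The energy therefore tends to $\|k\|^2+\tr(G(\tau)^{-1}(\Sigma-\Sigma_k))\le J_*+\delta$, and it equals this limit at $\epsilon=0$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\section{Example}\label{example}
Consider an inertial particle whose position is measured in noise and whose final momentum is to be regulated:
\[
dx_1=x_2\,dt,\qquad dx_2=u\,dt,\qquad dz=x_1\,dt+dv,\qquad y=x_2,\qquad x(0)=\xi.
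\]
We leave out process noise so that the formulas are explicit. Then $P=0$, $H\Psi(t)=(1,\ t)$, $L=(0,\ 1)$, and
\[
R=\begin{pmatrix}T&T^2/2\\T^2/2&T^3/3\end{pmatrix},\qquad
\Sigma_\infty=\frac{12}{T^3},\qquad
\operatorname{range}(R^{-1}L')=\R\begin{pmatrix}-T/2\\1\end{pmatrix}.
\]

Let $\xi$ be uniform on the square $[-\epsilon,\epsilon]^2$. By Theorem \ref{thm:diffuse}(ii), no linear control produces a Gaussian momentum of variance below $12/T^3$, however small $\epsilon>0$ is. On the other hand, $K^2\le\epsilon^2(T+T^2+T^3/3)/\log2$. By Theorem \ref{thm:size}, nonlinear control reaches every variance above $12K/(c_1T^3)$, and this bound tends to zero with $\epsilon$.

Let instead the two components of $\xi$ be independent Laplace variables of scale $\epsilon$. The uncontrolled momentum has variance $2\epsilon^2$. Yet, by Theorem \ref{thm:diffuse}(i), no admissible control makes it Gaussian with variance below $12/T^3$.

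Finally, neither coordinate of $(-T/2,1)'$ vanishes. On a narrow cone around this direction, $|\Delta|$ is thus bounded by a multiple of $|\Delta_1|$, and also by a multiple of $|\Delta_2|$. Hence \eqref{cone} holds as soon as \emph{either} the initial position or the initial momentum is sub-Gaussian. In that case a Gaussian law of variance below $12/T^3$ is reachable, even if the other component has only two finite moments.

\end{document}
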